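\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\bf Optimal basis function poles for the identification\\ of neuronal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bank of linear filters followed by a static neural network can approximate the ionic current of a neuron, but the poles of the bank have so far been chosen heuristically. We solve this pole selection problem asymptotically, for contracting nonlinear systems in a feedback loop driven by white noise. With $n$ poles, the least mean-square error is asymptotic to an explicit constant times $n^{-3}$. All asymptotically optimal banks have the same limiting pole distribution, which lies on the imaginary axis, and we construct such banks. Repeating a fixed set of poles, such as those of a linearization, gives only $n^{-3/2}$ and hence squares the order required. These results rest on a formula for the error in terms of the group delay of the bank. They are illustrated on the Hodgkin--Huxley model and on a one-gate model solved in closed form.
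\end{abstract}

\section{Introduction}

This paper determines where to place the poles of a linear filter bank when the bank, followed by a static nonlinearity, is used to identify a nonlinear system with fading memory. The question was posed for neurons by Burghi, Schoukens and Sepulchre \cite{bss}. They represent the ionic current by Generalized Orthonormal Basis Functions (GOBFs) feeding an Artificial Neural Network (ANN), prove that this structure is universal, and ask which poles achieve a prescribed accuracy with the fewest basis functions. Their proposal is a heuristic: use the poles of the linearized current at the onset of spiking, repeated as often as needed.

The structure goes back to Wiener \cite{wiener}. Its universality is well understood \cite{boyd,bainier,wu}, but universality does not rank pole locations. For linear systems, pole selection has a sharp theory in which the error decays exponentially at a rate set by the distance to the true poles \cite{heuberger,li}. Fast convergence persists when the true system is itself a linear filter followed by a static map \cite{tiels}. For Volterra models, one can tune the one or two parameters of a Laguerre or Kautz basis to known kernels \cite{campello,darosa}. In an ion channel, however, the voltage enters the dynamics nonlinearly, and no finite set of poles is exact. We know of no earlier result that gives the optimal poles, or the best achievable error, for systems of this kind.

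We make three contributions. First, for a broad class of pole sequences we compute the error of the best readout to leading order: it is an explicit functional of the \emph{group delay} of the bank. Second, we minimize the error over \emph{all} pole locations, obtaining the sharp constant, explicit poles, and the uniqueness of their limiting distribution. Third, we show that repeating any fixed set of poles halves the convergence exponent. The results hold for the stationary voltage of the closed loop, which is not Gaussian and may spike or burst.

Several ingredients have precedents. The exponent $3$ corresponds to the strong order $3/2$ familiar from numerical methods for stochastic differential equations \cite{foster}. Sharp constants involving the linearized flow were found in that field for approximation from point samples \cite{mg}. The group delay is known to govern the \emph{variance} of linear GOBF estimates \cite{ninness}; here it governs the \emph{bias} of nonlinear ones. The proofs use Gaussian inequalities from \cite{houdre,pisier} and Halperin's level function \cite{halperin}.

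Section \ref{sec:problem} states the problem, Section \ref{sec:poles} presents the results, and Section \ref{sec:example} applies them to two neuronal models. The two theorems are proved in the Appendix.

\section{Problem statement}
\label{sec:problem}

We work in continuous time, and write $j=\sqrt{-1}$ and $t_+=\max(t,0)$.

\subsection{Neuronal systems under noisy excitation}

Consider the feedback system
\begin{equation}
\label{eq:system}
dv=b(x,v)\,dt+\sigma\,dB,\qquad \dot x=f(x,v),\qquad y=h(x,v),
\end{equation}
where $v\in\R$ is the voltage, $x\in\R^d$ is the unmeasured internal state, $y\in\R$ is the ionic current, $B$ is a Brownian motion, and $\sigma>0$. A membrane of capacitance $c$ driven by a constant current $i_0$ plus white noise, as in the experiment of \cite{bss}, has $b=(i_0-h)/c$. The choice $b=-v$ gives an open-loop experiment with Gaussian input.

\begin{ass}
\label{ass}
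There is a compact convex set $\X\subset\R^d$, forward invariant under $\dot x=f(x,v)$ for every continuous input $v$, such that:
\begin{enumerate}
\item[(i)] $f$ is smooth, and $f$ and each of its derivatives are bounded on $\X\times\R$.
\item[(ii)] There are $C,\lambda>0$ such that, for every continuous input and every trajectory in $\X$, the transition matrix of $f_x$ satisfies $|\Phi(t,s)|\le Ce^{-\lambda(t-s)}$ for $t\ge s$.
\item[(iii)] $h=h_0(x)+h_1(x)v$ and $b=b_0(x)-b_1(x)v$, with smooth coefficients and $b_1>0$ on $\X$.
\end{enumerate}
\end{ass}

Condition (ii) is the contraction of the internal dynamics \cite{bss2}. The closed loop need not contract. The assumption holds for conductance-based models with a leak and gates $\dot x_k=\alpha_k(v)(1-x_k)-\beta_k(v)x_k$, once the positive rates $\alpha_k,\beta_k$ are smoothly levelled off outside an arbitrarily large voltage range.

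For small $\delta>0$, $e^{\delta v^2}$ is a Lyapunov function for \eqref{eq:system}. Hence stationary solutions exist, and they satisfy $\E e^{\delta v^2}<\infty$. We fix one, defined for all $t\in\R$. Assumption \ref{ass} is in force throughout.

\subsection{The pole selection problem}

A \emph{bank} of order $n$ is a list $p=(p_1,\dots,p_n)$ with $\re p_k>0$, closed under conjugation and with repetitions allowed. Its poles are the $-p_k$. Let $K_p$ be the $n$-dimensional real space of impulse responses of the strictly proper transfer functions with denominator $\prod_k(s+p_k)$. This is the span of the GOBFs. For a basis $g_1,\dots,g_n$ of $K_p$, put
\[
z=(v,\;g_1*v,\;\dots,\;g_n*v).
\]

\begin{defn}
The \emph{error} of the bank $p$, and the least error of order $n$, are
\[
L(p)=\inf_\psi\E\,\big|y(0)-\psi(z(0))\big|^2,\qquad L_n^*=\inf\{L(p): p\text{ has order }n\},
\]
where $\psi$ ranges over all measurable functions.
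\end{defn}

The value of $L(p)$ is unchanged if $\psi$ is restricted to logistic ANNs, since these are dense in $L^2$ of any finite measure \cite{hornik}. Thus $L(p)$ is the error that remains with unlimited data and an unlimited network. The problem is: \emph{find $L_n^*$, and the poles that achieve it, as $n\to\infty$.} Note that $L_n^*$ bounds the error of every stable linear system of order $n$ followed by a static map.

\section{Optimal pole selection}
\label{sec:poles}

\subsection{Curvature and group delay}

The system enters the answer through a single function of the lag.

\begin{defn}
The \emph{curvature} of \eqref{eq:system} at lag $t\ge0$ is
\[
a(t)=h_x(x(0),v(0))\,\Phi(0,-t)\,f_{vv}(x(-t),v(-t)).
\]
We set $w(t)=\E\,a(t)^2$ and $W(t)=\int_t^\infty w(s)\,ds$.
\end{defn}

The function $w$ is continuous and $w(t)\le Ce^{-2\lambda t}$. The bank enters through the group delay of its all-pass function,
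\[
A_p(s)=\prod_k\frac{\bar p_k-s}{p_k+s},\qquad
\tau_p(\omega)=-\frac{d}{d\omega}\arg A_p(j\omega)=\sum_k\frac{2\re p_k}{|p_k+j\omega|^2}.
\]
Since $\int_\R\tau_p=2\pi n$, choosing poles amounts to spreading a fixed amount of delay over the frequency axis.

\begin{defn}
A sequence of banks $p^{(n)}$, with group delays $\tau_n$, is \emph{regular} at scale $\Omega_n\to\infty$ with \emph{profile} $\tau$ if, for some $p_{\min},c_0>0$:
\begin{enumerate}
\item[(R1)] all entries of all the banks have real part at least $p_{\min}$;
\item[(R2)] $\tau_n(\omega)\ge c_0\big(\Omega_n/(1+|\omega|)\big)^{1/2}$ whenever $1+|\omega|\le c_0\Omega_n$;
\item[(R3)] for almost every $\xi\in\R$, $\tau_n(\Omega_n\xi+\omega)\to\tau(\xi)<\infty$ for all $\omega\in\R$.
\end{enumerate}
\end{defn}

\begin{thm}
\label{thm:law}
For every regular sequence of banks,
\begin{equation}
\label{eq:law}
\lim_{n\to\infty}\Omega_n^3\,L(p^{(n)})=\mathcal E(\tau):=\frac{\sigma^4}{4\pi}\int_\R\frac{W(\tau(\xi))}{\xi^4}\,d\xi<\infty .
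\end{equation}
\end{thm}

The proof is in Appendix \ref{app:law}. To interpret \eqref{eq:law}, think of the bank as storing the voltage component of frequency $\omega$ for a time $\tau_p(\omega)$. Older components are lost to the model, but they still affect the current, because the curvature has rectified them. Their effect is weighted by the square of the voltage spectrum $\sigma^2/\omega^2$.

\begin{cor}
\label{cor:banks}
(a) Let $p^{(n)}$ have order $n$ and consist of copies of a fixed bank whose entries have mean $p_{\rm av}$. Then
\begin{equation}
\label{eq:repeat}
\lim_{n\to\infty} n^{3/2}L(p^{(n)})=\frac{\sigma^4}{6\pi\,(2p_{\rm av})^{3/2}}\int_0^\infty t^{3/2}w(t)\,dt .
\end{equation}
(b) The real banks $q^{(n)}=(1+k^2/n)_{k=1}^n$ are regular at scale $n$. Hence $L(q^{(n)})=O(n^{-3})$ for every system satisfying Assumption \ref{ass}.
\end{cor}

\begin{proof}
(a) We have $\tau_n(\omega)\ge n/(C(1+|\omega|)^2)$, and the sequence is regular at scale $\sqrt n$ with profile $2p_{\rm av}/\xi^2$. Fubini's theorem turns \eqref{eq:law} into \eqref{eq:repeat}.

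(b) Let $\theta=1+|\omega|\le n/4$. At least $\sqrt{n\theta}/2$ indices $k$ lie in $[\sqrt{n\theta},2\sqrt{n\theta}]$, and each contributes at least $1/(5\theta)$ to $\tau_n(\omega)$. This gives (R2). By convergence of Riemann sums, $\tau_n(n\xi)\to\int_0^1 2s^2(s^4+\xi^2)^{-1}ds$ locally uniformly in $\xi\ne0$. This gives (R3).
\end{proof}

Part (a) covers the scheme of \cite{bss}. To leading order, a repeated set of poles matters only through its mean, so the poles of a linearization have no special status.

\subsection{The optimal poles}

Let $\overline W$ be the greatest convex minorant of $W$ on $[0,\infty)$, and let $\overline w=-\overline W'$. This is the level function construction of \cite{halperin}. The function $\overline w$ is nonincreasing, bounded and exponentially decaying, and it equals $w$ if $w$ is nonincreasing. For $w\not\equiv0$, define
\begin{equation}
\label{eq:opt}
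\Lambda_0=\Big(\frac1\pi\int_0^\infty\overline w(t)^{1/4}dt\Big)^4,\qquad
\tau^*(\xi)=\big|\{t>0:\overline w(t)>\Lambda_0\xi^4\}\big|,
\end{equation}
where $|\cdot|$ is Lebesgue measure. By Fubini's theorem, $\tau^*/2\pi$ is a probability density. It is even and has bounded support.

\begin{thm}
\label{thm:opt}
Suppose that $w\not\equiv0$.
\begin{enumerate}
\item[(a)] The least error satisfies
\[
\lim_{n\to\infty}n^3L_n^*=\frac{\sigma^4\Lambda_0}{6}.
\]
\item[(b)] Fix $0<\eta<1$ and put $N=n-\lceil\eta n\rceil$. Let $\xi_k$ be the $(k-\frac12)/N$ quantile of the density $\tau^*/2\pi$. Let $p^{(n)}$ consist of $q^{(\lceil\eta n\rceil)}$ and the numbers
\begin{equation}
\label{eq:poles}
\sqrt N+jN\xi_k,\qquad k=1,\dots,N.
\end{equation}
Then $\limsup L(p^{(n)})/L_n^*\le(1-\eta)^{-3}$. The ratio tends to $1$ if $\eta\to0$ slowly enough.
\item[(c)] Let $p^{(n)}$ be any banks of order $n$ with $L(p^{(n)})/L_n^*\to1$ along some sequence of orders. Along that sequence, the measures $\mu_n=\frac1n\sum_k\delta_{p_k^{(n)}/n}$ converge weakly to the law of $j\xi$, where $\xi$ has density $\tau^*/2\pi$.
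\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:opt}. No regularity is imposed on the banks in (a) and (c).

The theorem answers the question of \cite{bss} for small tolerances. The least order that achieves mean-square error $\delta$ is asymptotic to $(\sigma^4\Lambda_0/6\delta)^{1/3}$, whereas repeated poles require an order proportional to $\delta^{-2/3}$. By (c), all but a vanishing fraction of the optimal poles are lightly damped resonances. In particular, real poles attain the optimal exponent but miss the optimal constant by a factor strictly greater than one. This is so even when every linearization of the ionic current has real poles.

\subsection{The identified closed loop}

Let $b=(i_0-h)/c$. Given a bank and a logistic ANN $\psi$, the identified neuron is
\[
d\hat v=c^{-1}\big(i_0-\psi(\hat z)\big)dt+\sigma\,dB\quad(t>0),\qquad \hat v=v\quad(t\le0),
\]
where $\hat z$ is the output of the bank driven by $\hat v$. Let $\mathcal H_T$ be the relative entropy of the law of $v$ with respect to the law of $\hat v$, on $(-\infty,T]$.

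\begin{cor}
Suppose that $w\not\equiv0$. The infimum of $\mathcal H_T/T$ over all ANNs and all banks of order $n$ does not depend on $T>0$, and it is asymptotic to $\sigma^2\Lambda_0/(12c^2n^3)$.
\end{cor}

\begin{proof}
By contraction, $y$ is a causal functional of $v$. Girsanov's theorem and stationarity then give $\mathcal H_T=T\,\E|y(0)-\psi(z(0))|^2/(2c^2\sigma^2)$. Apply Theorem \ref{thm:opt}(a).
\end{proof}

By Pinsker's inequality, optimal poles therefore reproduce the probability of every spike or burst pattern, up to $o(1)$, over horizons $T=o(n^3)$. For repeated poles the same argument reaches $T=o(n^{3/2})$.

\section{Examples}
\label{sec:example}

\emph{The Hodgkin--Huxley model.} Take the model of \cite{hh}, with rates levelled off as in Section \ref{sec:problem}. We check that $w\not\equiv0$, so that all the results above apply with positive constants.

Let $(x^0,v^0)$ belong to the support of the stationary law. The rates are bounded above and below, so $x^0\in(0,1)^3$. By Girsanov's theorem, $v$ can reach any open interval in an arbitrarily short time with positive probability, while $\dot x$ stays bounded. Hence the support contains $\{x^0\}\times\R$.

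With the original rates, the function $v\mapsto h_xf_{vv}(x^0,v)$ is analytic. As $v\to-\infty$, it is asymptotic to a nonzero multiple of $ve^{-v/18}$, contributed by the closing rate of sodium activation. The second derivatives of the other rates are $O(e^{-v/20})$. So this function does not vanish identically on the range where the rates are unmodified, and $w(0)>0$.

\emph{A one-gate model.} Let $\dot x=\lambda(x_\infty(v)-x)$ and $y=g_Lv+x$, where $x_\infty$ is a logistic sigmoid. Every linearization has the single pole $-\lambda$. Here $w(t)=w_0e^{-2\lambda t}$ with $w_0=\lambda^2\,\E\,x_\infty''(v)^2$, and
\[
L_n^*\sim\frac{8\sigma^4w_0}{3\pi^4\lambda^4\,n^3},\qquad
L(\lambda,\dots,\lambda)\sim\frac{\sigma^4w_0}{128\sqrt\pi\,\lambda^4\,n^{3/2}},\qquad
\tau^*(\xi)=\frac2\lambda\Big(\log\frac{\pi\lambda}{2|\xi|}\Big)_+ .
\]
The optimal resonances fill the band $|\omega|<\pi\lambda n/2$ with a logarithmic density. Asymptotically, about $0.3\,n^2$ copies of the system's own pole are needed to match $n$ optimal poles.

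\section{Conclusion}

We have found the asymptotically optimal poles for GOBF--ANN models of neurons, and of other contracting systems with nonzero curvature. They are determined by the mean-square curvature of the kinetics along the operating trajectories. The optimal exponent alone requires no knowledge of the system, as Corollary \ref{cor:banks}(b) shows.

The results concern approximation error in continuous time, under white-noise excitation, as the order grows. They do not say which poles are best for a small bank, where the heuristic of \cite{bss} may well be appropriate. Colored excitation, and the estimation of $w$ and $\psi$ from finite data, remain to be studied.

\appendix
\section{Proofs}

The proofs reduce the nonlinear problem to the linear approximation of ramps by $K_p$. We first do this for a Gaussian voltage. We then compare the closed loop with two Gaussian experiments, one with less information and one with more.

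Write $u(t)=v(-t)$ for $t\ge0$. The index $n$ is usually dropped, and we may assume $\Omega\ge1$. Distances are in $L^2(0,\infty)$, spaces are complexified when needed, and a function also denotes multiplication by that function. Since differentiation is a bijection of $K_p$, knowing $z(0)$ is the same as knowing $u(0)$ and $\int_0^\infty g\,du$ for all $g\in K_p$. Put
\[
(Jg)(t)=\int_t^\infty g,\qquad e_s=\one_{[0,s]},\qquad r_s(t)=(Je_s)(t)=(s-t)_+,\qquad (M_\omega g)(t)=e^{j\omega t}g(t).
\]
For real $\phi\in L^2$ of bounded support, $J^2\phi=\int\phi(s)r_s\,ds$. So for a bounded operator $T$, Plancherel's theorem gives the Hilbert--Schmidt norm
\begin{equation}
\label{eq:hs}
\|TJ^2\phi\|_\HS^2=\int\phi(s)^2\|Tr_s\|^2ds=\frac1{2\pi}\int_\R\|TJ^2M_\omega\phi\|^2d\omega .
\end{equation}
For $\phi\in C_c^\infty(0,\infty)$, integration by parts gives, in $L^2$,
\begin{equation}
\label{eq:ibp}
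J^2M_\omega\phi=-\omega^{-2}M_\omega\phi+O(|\omega|^{-3})\qquad(|\omega|\to\infty).
\end{equation}

\subsection{Linear approximation by a bank}

Note that $e^{-\eps t}K_p=K_{p+\eps}$, where $\eps$ is added to every entry.

\begin{lem}
\label{lem:linear}
(a) Assume (R1) and (R2), and let $0<\eps\le p_{\min}/2$. For $m\ge1$ and $\phi\in L^2(0,m)$,
\[
\dist(e^{\eps t}J^2\phi,K_{p-\eps})\le C_\eps m^2e^{2\eps m}\,\Omega^{-2}\|\phi\| .
\]
(b) Assume (R1), let $\xi$ be as in (R3), and let $|\eps|<p_{\min}$. For $\phi\in L^2(0,\infty)$, every limit point of $\dist(M_{\Omega\xi}\phi,K_{p+\eps})^2$ equals $\int_T^\infty|\phi|^2$ for some $T$ with $|T-\tau(\xi)|\le|\eps|\tau(\xi)/p_{\min}$.
\end{lem}

\begin{proof}
The space $K_p$ is the orthogonal complement in $L^2(0,\infty)$ of the range of the causal isometry $A_p$ \cite{heuberger}. Hence $\dist(g,K_p)=\|A_p^*g\|_{L^2(0,\infty)}$, where $A_p^*$ has transfer function $A_p(-s)$. As $A_p^*$ is anticausal, $g$ may be extended to $t<0$ in any way.

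(a) Extend $g=e^{\eps t}J^2\phi$ to a function supported in $[-1,m]$, with $e^{\eps t}g$ of norm at most $C_\eps m^2e^{2\eps m}\|\phi\|$ in the Sobolev space $H^2(\R)$. The distance is at most $\|e^{\eps t}A_{p-\eps}^*g\|_{L^2(\R)}$. The Fourier transform of this function is that of $e^{\eps t}g$ multiplied by $A_{p-\eps}(\eps-j\omega)$. By (R2),
\[
|A_{p-\eps}(\eps+j\omega)|^2=\prod_k\Big(1-\frac{4\eps(\re p_k-\eps)}{|p_k+j\omega|^2}\Big)\le e^{-\eps\tau_p(\omega)}\le C_\eps\frac{(1+|\omega|)^4}{\Omega^4}
\]
for all $\omega$. The claim follows.

(b) The functions $U_n(s)=2\re\sum_k(p_k+j\Omega\xi+s)^{-1}$ are positive and harmonic on $\re s>-p_{\min}$. They tend to $\tau(\xi)$ on the imaginary axis. By Harnack's inequality, every subsequence has a further subsequence that converges locally uniformly. The Herglotz representation on $\re s>0$ and analytic continuation show that the limit is $\tau(\xi)+c_1\re s$ with $c_1\ge0$. Positivity forces $c_1\le\tau(\xi)/p_{\min}$.

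Along this subsequence, $\tau_{p+\eps}(\Omega\xi+\omega)=U_n(\eps+j\omega)\to T:=\tau(\xi)+c_1\eps$, locally uniformly in $\omega$. Integrating the phase, we see that $M_{-\Omega\xi}A_{p+\eps}^*M_{\Omega\xi}\phi$ converges to $\phi(\cdot+T)$ in $L^2(\R)$, up to unimodular constants.
\end{proof}

\subsection{Truncation of the memory}

Fix $x_*\in\X$. For an integer $m\ge0$, let $x_m$ solve $\dot x_m=\min(1,m+t)f(x_m,v)$ on $[-m,0]$ with $x_m(-m)=x_*$. Put $Y_m=h(x_m(0),u(0))$, a functional of $u|_{[0,m]}$.

\begin{lem}
\label{lem:kernels}
In directions $\eta_i$ with $\eta_i(0)=0$, the first three derivatives of $Y_m$ have the forms
\begin{gather*}
\int\kappa_m\eta_1,\qquad\qquad \int a_m\eta_1\eta_2+\iint k_2\;\eta_1\otimes\eta_2,\\
\int k_3\,\eta_1\eta_2\eta_3+\sum_{\rm cyclic}\iint k_3'\;(\eta_1\eta_2)\otimes\eta_3+\iiint k_3''\;\eta_1\otimes\eta_2\otimes\eta_3 ,
\end{gather*}
with kernels bounded by $C_m(1+|u(0)|)$. The kernels $\kappa_m$ and $a_m$ are continuous and vanish for $t\ge m$, and
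\begin{equation}
\label{eq:taylor}
\big|\kappa_m(t')-\kappa_m(t)-a_m(t)(u(t')-u(t))\big|\le C_m(1+|u(0)|)\big(|t'-t|+|u(t')-u(t)|^2\big).
\end{equation}
The bound
\begin{equation}
\label{eq:lip}
|\kappa(t')-\kappa(t)|\le M(1+|u(0)|)\big(|t'-t|+|u(t')-u(t)|\big)
\end{equation}
holds for $\kappa=\kappa_m-\kappa_{m-1}$ with $M=Ce^{-\lambda m}$, and hence for $\kappa=\kappa_m$ with $M=C$. Finally, $Y_m\to y(0)$ in mean square, and $w_m:=\E a_m^2$ satisfies $w_m\to w$ and $w_m(t)\le Ce^{-2\lambda t}$.
\end{lem}

\begin{proof}
Each variation of $x_m$ solves the linearized equation, forced by products of the $\eta_i$ and of lower variations, with bounded coefficients. Variation of constants gives the stated forms. With $\Phi_m$ the transition matrix along $x_m$, put
\[
k_m(t,\theta)=\min(1,(m-t)_+)\,h_x(x_m(0),u(0))\,\Phi_m(0,-t)\,f_v(x_m(-t),\theta).
\]
Then $\kappa_m(t)=k_m(t,u(t))$ and $a_m(t)=\partial_\theta k_m(t,u(t))$. Since $k_m$ is Lipschitz in $t$ and smooth in $\theta$, \eqref{eq:taylor} follows.

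Contraction and the convexity of $\X$ give $|\Phi_m(0,-t)|\le Ce^{-\lambda t}$ and, for $t\le m-2$, $|x_m(-t)-x_{m-1}(-t)|\le Ce^{-\lambda(m-t)}$. Variation of constants then gives $|\Phi_m(0,-t)-\Phi_{m-1}(0,-t)|\le Ce^{-\lambda m}$. So both first partial derivatives of $k_m-k_{m-1}$ are at most $C(1+|u(0)|)e^{-\lambda m}$ for $t\le m-2$. For $t\ge m-2$, this bound holds for $k_m$ and $k_{m-1}$ separately. This proves \eqref{eq:lip}. The same comparison with $x$ in place of $x_{m-1}$ proves the last statement.
\end{proof}

\subsection{The error in a Gaussian experiment}

Fix $m\ge1$ and a weight $\nu>0$ with $\nu=1$ on $[0,m]$. Let $H=L^2((0,\infty),\nu^2dt)$, which contains $L^2(0,m)$ isometrically. In this subsection, $J$ acts on $L^2(0,m)$. Consider the following setting, under a probability $\G$.
\begin{itemize}
\item $X$ is an isonormal Gaussian process on $H$, and $\zeta$ is an independent random element.
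\item $V_n\subset H$ are finite-dimensional subspaces whose orthogonal projections $P$ tend strongly to the identity. With $Q=I-P$, we have $\|QJ^2\|\le\Gamma\Omega^{-2}$ for a constant $\Gamma\ge1$.
\item $\F_n$ is generated by $\zeta$ and $X(V_n)$. The variable $u(0)$ is measurable for every $\F_n$ and has all moments, and $u(t)=u(0)+\sigma X(e_t)$ on $[0,m]$.
\end{itemize}

\begin{lem}
\label{lem:gauss}
Let $Y$ be $Y_m$ or $Y_m-Y_{m-1}$, with $M$ as in \eqref{eq:lip}. Let $Z=Y-\E_\G[Y|\F_n]$. For $2\le q<\infty$,
\begin{equation}
\label{eq:Zq}
\|Z\|_q\le C_q\,\Gamma M\sqrt m\;\|1+|u(0)|\|_{2q}\;\Omega^{-3/2}.
\end{equation}
Now let $Y=Y_m$, and let $\rho\ge0$ be a function of $(\zeta,X)$ in $L^{q'}(\G)$ for some $q'>1$. Then
\begin{equation}
\label{eq:gauss}
\E_\G[\rho Z^2]=\frac{\sigma^4}{2}\,\E_\G\big[\rho\big(\|QJ^2a_m\|_\HS^2+\|QJ^2a_mP\|_\HS^2\big)\big]+o(\Omega^{-3}).
\end{equation}
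If $\rho$ is bounded, the infimum of $\E_\G[\rho(Y-\psi)^2]$ over $\F_n$-measurable $\psi$ equals $\E_\G[\rho Z^2]-o(\Omega^{-3})$.
\end{lem}

\begin{proof}
\emph{Step 1: deterministic bounds.} For $g\in L^2(0,m)$, extended by zero, put $\Delta g=g-g(\cdot+1/\Omega)$ and $\varpi(g)=\sup_{0<s\le1/\Omega}\|g-g(\cdot+s)\|$. The function $\Omega J\Delta g$ is a moving average of $g$, so $\|g-\Omega J\Delta g\|\le\varpi(g)$. Applying this to $Jg$, for which $\varpi(Jg)\le\|g\|/\Omega$, gives the first bound below. The splitting $g=(g-\Omega J\Delta g)+\Omega J\Delta g$ then gives the other two:
\begin{equation}
\label{eq:jackson}
\|QJ\|\le3\Gamma/\Omega,\qquad\|Qg\|\le4\Gamma\varpi(g),\qquad\|QJg\|\le4\Gamma\varpi(g)/\Omega .
\end{equation}
In particular, uniformly in $s\le m$,
\begin{equation}
\label{eq:ramp}
\|Qe_s\|^2=O(\Omega^{-1}),\qquad\|Qr_s\|^2=O(\Omega^{-3}),\qquad\|QJ\|_\HS^2=O(\Omega^{-1}).
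\end{equation}

\emph{Step 2: Gaussian inequalities.} Given $\F_n$, the restriction of $X$ to $V_n^\perp$ is isonormal. Let $D^l Y\in H^{\otimes l}$ be the $l$-th derivative in $X$ with $u(0)$ held fixed, and put $S_l=\|Q^{\otimes l}D^lY\|^2$. Then $DY=\sigma J\kappa$, where $\kappa$ is the first kernel of $Y$.

Let $\mathrm{osc}(t)$ be the oscillation of $u$ on $[t,t+1/\Omega]\cap[0,m]$. Its $L^q$ norm is at most $C_q\Omega^{-1/2}$. By \eqref{eq:lip} and \eqref{eq:jackson}, $\|S_1^{1/2}\|_q$ is bounded by the right side of \eqref{eq:Zq}. The Gaussian Poincar\'e inequality in $L^q$ \cite{pisier}, applied conditionally, states that $\|Z\|_q\le C_q\|S_1^{1/2}\|_q$. This proves \eqref{eq:Zq}.

We also use the inequalities of \cite{houdre}:
\begin{equation}
\label{eq:hk}
\E_\G[S_1-\tfrac12S_2\,|\,\F_n]\le\E_\G[Z^2|\F_n]\le\E_\G[S_1-\tfrac12S_2+\tfrac16S_3\,|\,\F_n].
\end{equation}
They hold because the $k$-th conditional Wiener chaos has weight $\binom kl$ in the mean of $S_l/l!$, and $k-\binom k2\le1\le k-\binom k2+\binom k3$ for $k\ge1$.

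From now on $Y=Y_m$, $\kappa=\kappa_m$ and $a=a_m$. In Steps 3--5, constants may depend on $m$ and $\Gamma$, and polynomially on $u(0)$. The symbols $O_\G$ and $o_\G$ refer to bounds in probability.

\emph{Step 3: $S_1=\sigma^4\|QJ^2a\|_\HS^2+o_\G(\Omega^{-3})$.} Partition $[0,m]$ into intervals $I_i=[t_i,t_{i+1})$ of length $\delta$. Let $a^\delta=a(t_i)$ on $I_i$, and let $\kappa^\delta(t)=-\int_t^m a^\delta du$, which is a finite sum of increments. Let $\epsilon_\delta$ be the modulus of continuity of $a$ at $2\delta$. By \eqref{eq:taylor}, if $1/\Omega<\delta$, the increment of $\kappa-\kappa^\delta$ from $t$ to any point of $[t,t+1/\Omega]$ is at most $2\epsilon_\delta\,\mathrm{osc}(t)+C(\Omega^{-1}+\mathrm{osc}(t)^2)$. Hence \eqref{eq:jackson} gives
\[
\Omega^{3/2}\|QJ(\kappa-\kappa^\delta)\|\le\epsilon_\delta\,O_\G(1)+o_\G(1),
\]
where the $O_\G(1)$ factor does not depend on $\delta$.

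Next, $QJ\kappa^\delta=-\sigma\sum_ia(t_i)U_i$, where $U_i=\int_{I_i}Qr_s\,dX(s)$. The $U_i$ are independent centered Gaussian vectors. Their covariance operators have norm at most $\|QJ^2\|^2=O(\Omega^{-4})$ and trace $\int_{I_i}\|Qr_s\|^2ds=O(\Omega^{-3})$. So each $\langle U_i,U_k\rangle$ has variance $O(\Omega^{-7})$. Replacing these finitely many inner products by their means gives $\|QJ\kappa^\delta\|^2=\sigma^2\|QJ^2a^\delta\|_\HS^2+o_\G(\Omega^{-3})$. Let $\delta\to0$, using \eqref{eq:hs} and \eqref{eq:ramp}.

\emph{Step 4: $S_2=\sigma^4\|QJ^2aQ\|_\HS^2+o(\Omega^{-3})$ pathwise.} As an operator, $D^2Y=\sigma^2J(a+k_2)J^*$, where $k_2$ acts as an integral operator. We have $\|QJk_2J^*Q\|_\HS=O(\Omega^{-2})$.

For a Lipschitz function $\tilde a$ with $\tilde a(m)=0$, the product rule gives $J\tilde aJ^*=-J^2\tilde a-J^2\tilde a'J^*$, and $\|QJ^2\tilde a'J^*\|_\HS=O(\Omega^{-2})$. By \eqref{eq:jackson} and \eqref{eq:ramp}, both $QJ(a-\tilde a)J^*Q$ and $QJ^2(a-\tilde a)$ have Hilbert--Schmidt norm at most $C\Omega^{-3/2}\|a-\tilde a\|_\infty$. Uniform approximation of $a$ proves the claim. Taking $\tilde a=0$ also gives $S_2=O(\Omega^{-3})$.

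\emph{Step 5: $S_3=O(\Omega^{-4})$.} Let $T_l\phi=\int\phi(t)(Qe_t)^{\otimes l}dt$. The kernel of $T_l^*T_l$ is $\langle Qe_t,Qe_s\rangle^l$. We have $\langle Qe_t,Qe_s\rangle=O(\Omega^{-1})$ and
\[
\int_0^m\langle Qe_t,Qe_s\rangle^2ds=\|J^*Qe_t\|^2\le\|QJ\|^2\|Qe_t\|^2=O(\Omega^{-3}).
\]
Schur's test gives $\|T_l\|^2=O(\Omega^{-l-1})$ for $l=2,3$, and the same bound holds for $T_1=QJ$. Up to the factor $\sigma^3$ and permutations, the terms of $Q^{\otimes3}D^3Y$ are $T_3k_3$, $(T_2\otimes T_1)k_3'$ and $T_1^{\otimes3}k_3''$. The claim follows.

\emph{Step 6: the weight.} Put $\rho_n=\E_\G[\rho|\F_n]$. Since $P\to I$, approximation by cylinder functions shows that $\rho_n\to\rho$ in $L^{q'}$. The variables $\Omega^3Z^2$, $\Omega^3S_l$ and $\Omega^3\|QJ^2a\|_\HS^2$ are bounded in every $L^q$. We may therefore multiply \eqref{eq:hk} by $\rho_n$, take expectations, and replace $\rho_n$ by $\rho$ at a cost $o(\Omega^{-3})$. Steps 3--5 and the identity $\|QJ^2aQ\|_\HS^2=\|QJ^2a\|_\HS^2-\|QJ^2aP\|_\HS^2$ give \eqref{eq:gauss}.

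For bounded $\rho$, the infimum in the statement is $\E_\G[\rho Z^2]-\E_\G\big[\E_\G[\rho Z|\F_n]^2/\rho_n\big]$, with $0/0=0$. On $\{\rho_n\ge\delta\}$, use $\E_\G[\rho Z|\F_n]=\E_\G[(\rho-\rho_n)Z|\F_n]$. On $\{\rho_n<\delta\}$, use $\E_\G[\rho Z|\F_n]^2\le\rho_n\E_\G[\rho Z^2|\F_n]$. The subtracted term is then at most
\[
\big(\delta^{-1}\|\rho-\rho_n\|_4^2+(\delta\|\rho\|_\infty)^{1/2}\big)\|Z\|_4^2 .
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Comparison of the closed loop with Gaussian experiments}

The bank sees the whole past, on which the drift of $v$ has infinite energy, so Girsanov's theorem does not apply directly. For the upper bound we add noise to the remote past. For the lower bound we reveal most of the remote past. For $m\ge1$ and $\eps>0$, let $H_\pm$ be the spaces whose weights equal $1$ on $[0,m]$ and
\[
\nu_+(t)=\max(2,t-m),\qquad\nu_-(t)=e^{-\eps(t-m)}\qquad(t>m).
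\]
We identify a process $X$ with the path $t\mapsto X(e_t)$.

\begin{lem}
\label{lem:girsanov}
The following hold on an extension of the probability space.

(a) There is a process $X$, equal to $\sigma^{-1}du$ plus an independent noise that vanishes on $[0,m]$, such that for all measurable $\Psi\ge0$,
\begin{equation}
\label{eq:transfer}
\E\,\Psi(u(0),X)\le Ce^{\lambda m/4}\|\Psi\|_{L^q(\G_+)} .
\end{equation}
Under $\G_+$, $X$ is isonormal on $H_+$ and $u(0)$ is an independent standard normal variable. The constants $C$ and $q<\infty$ do not depend on $m$.

(b) There is a decomposition $u=u_1+u_2$, with $u_1(\infty)=0$ and $u_2$ constant on $[0,m]$, such that the law of $(u_2,X)$, $X=\sigma^{-1}du_1$, is absolutely continuous with respect to a law $\G_-$. Under $\G_-$, $X$ is isonormal on $H_-$ and independent of $u_2$, and $u_2(0)$ has all moments.
\end{lem}

\begin{proof}
We work in forward time $t\le0$, with $\nu$ evaluated at the lag $-t$. Let $B'$ be an independent Brownian motion.

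Both parts use the following localization. Let $\mathbf B$ be a planar Brownian motion, and let $\gamma$ be adapted, with energy $\I=\int_{-\infty}^0|\gamma|^2<\infty$ almost surely. Put $d\hat{\mathbf B}=d\mathbf B+\gamma\,dt$. For $R\in\mathbb N$, switch $\gamma$ off when its accumulated energy reaches $R$, and call the resulting process $\hat{\mathbf B}^R$. By Girsanov's theorem, it is a Brownian motion of the same filtration under an equivalent probability $\mathbb P_R$. On $\{\I<R\}$, we have $\hat{\mathbf B}^R=\hat{\mathbf B}$, and the density of $\mathbb P_R$ equals $\mathcal D=\exp(-\int\gamma\cdot d\mathbf B-\I/2)$.

(a) Let $\nu=\nu_+$ and $\mathbf B=(B,B')$. Let $X$ be the time reversal of $\sigma^{-1}dv+\sqrt{\nu^2-1}\,dB'$. Take
\[
\gamma=\frac b\sigma\,(1,0)\ \text{ at lags up to }m+1,\qquad
\gamma=\frac{b}{\sigma\nu^2}\,\big(1,\sqrt{\nu^2-1}\big)\ \text{ at larger lags}.
\]
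Then $X$ is the reversal of $d\hat B+\sqrt{\nu^2-1}\,d\hat B'$, and $dv=\sigma\,d\hat B$ on $[-m-1,0]$.

Rebuild $X$ and $v(0)$ by these formulas from $\hat{\mathbf B}^R$ and $v(-m-1)$. Under $\mathbb P_R$, the rebuilt $X$ is isonormal on $H_+$. Given $X$ and the past before $-m-1$, the rebuilt $v(0)$ is Gaussian with variance $3\sigma^2/4$, because $\nu=2$ on $(m,m+1]$. So its conditional density is bounded. Letting $R\to\infty$ gives $\E[\mathcal D\Psi]\le C\int_\R\E_{\G_+}\Psi(\theta,X)\,d\theta$.

Apply this to $e^{-\theta^2/2}\Psi^q$, and put $\mathcal D_1=\mathcal De^{-v(0)^2/2}$ and $\delta=1/(q-1)\le1$. H\"older's inequality gives
\[
\E\Psi\le C\|\Psi\|_{L^q(\G_+)}\big(\E\mathcal D_1^{-\delta}\big)^{1-1/q},\qquad
\E\mathcal D_1^{-\delta}\le\big(\E e^{3\delta(\I+v(0)^2)}\big)^{1/2}.
\]
The second bound uses the Cauchy--Schwarz inequality and an exponential supermartingale. It remains to show that $\E e^{\delta_0(\I+v(0)^2)}\le Ce^{Cm}$ for some $\delta_0>0$ independent of $m$. Jensen's inequality then yields \eqref{eq:transfer} for large $q$.

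We have $b^2\le C(1+v^2)$. With $b_*=\min b_1$ and $T=m+1$, It\^o's formula for $v^2$ gives
\[
\frac{b_*}2\int_{-T}^0v^2\le v(-T)^2+CT+\Big(2\sigma\int_{-T}^0v\,dB-\frac{b_*}2\int_{-T}^0v^2\Big).
\]
The exponential of a small fixed multiple of the bracket has mean at most one. This controls the energy at lags up to $T$. The rest of the energy is controlled by Jensen's inequality, since $\int_T^\infty\nu^{-2}\le1$ and $v^2$ has an exponential moment. H\"older's inequality combines these bounds.

(b) Let $\nu=\nu_-$ and $\nu'=\sqrt{1-\nu^2}$. Take the planar Brownian motion $dB_1=\nu\,dB+\nu'dB'$, $dB_2=\nu'dB-\nu\,dB'$. Define
\[
v_1(t)=\int_{-\infty}^t(\nu^2b\,ds+\sigma\nu\,dB_1),\qquad v_2=v-v_1,\qquad u_i(t)=v_i(-t).
\]
Let $\tilde x$ be the unique trajectory in $\X$ on $(-\infty,0]$ with input $v_2$, and put $\tilde b=b(\tilde x,v_2)$. All moments of $v_1(t)$ decay exponentially as $t\to-\infty$. By contraction, $|x-\tilde x|(t)\le C\int_{-\infty}^te^{-\lambda(t-s)}|v_1(s)|ds$, so the moments of $b-\tilde b$ decay exponentially too. Therefore $\gamma=\sigma^{-1}(\nu b,\ \nu'(b-\tilde b))$ has finite energy, and
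\[
dv_1=\sigma\nu\,d\hat B_1,\qquad dv_2=\nu'^2\,b(\tilde x,v_2)\,dt+\sigma\nu'\,d\hat B_2 .
\]

Let $v_2^R$ agree with $v_2$ until $\gamma$ is switched off, and afterwards solve the last equation with $\hat B_2^R$. By pathwise uniqueness, for every $T$, the path $v_2^R$ is a function of its past before $-T$ and of the later increments of $\hat B_2^R$. Under $\mathbb P_R$, it is thus independent of the increments of $\hat B_1^R$ on $[-T,0]$. As $T$ is arbitrary, it is independent of all of them.

Define $\G_-$ by giving $v_2$ the mixture, with weights $2^{-R}$, of the $\mathbb P_R$-laws of $v_2^R$, reweighted by $e^{-v_2(0)^2}$ and normalized. A $\G_-$-null event has probability zero on each $\{\I<R\}$. This proves absolute continuity.
\end{proof}

Let $L_m(p)$ be the error of the bank when $y(0)$ is replaced by $Y_m$. Define
\[
d_\eps(s)=\min_{g\in K_p}\int_0^\infty e^{2\eps(s-t)}\big(r_s(t)-g(t)\big)^2dt .
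\]

\begin{lem}
\label{lem:reduce}
Suppose that the banks contain sub-banks satisfying (R1) and (R2) at scale $\Omega$. Then, with $C$ independent of $n$ and $m$,
\begin{equation}
\label{eq:tail}
\Omega^3|L-L_m|\le Ce^{-\lambda m/2}.
\end{equation}
For fixed $m\ge1$ and $\eps>0$, with $P=I-Q$ the projection onto $K_p$ in $H_+$,
\begin{align}
\label{eq:upper}
L_m&\le\tfrac12\sigma^4\,\E\big[\|QJ^2a_m\|_\HS^2+\|QJ^2a_mP\|_\HS^2\big]+o(\Omega^{-3}),\\
\label{eq:lower}
L_m&\ge\tfrac12\sigma^4e^{-2\eps m}\int_0^mw_m(s)\,d_\eps(s)\,ds-o(\Omega^{-3}).
\end{align}
\end{lem}

\begin{proof}
For every $\eps'>0$, both weights are at most $C_{\eps'}e^{\eps't}$, uniformly in $m$. So Lemma \ref{lem:linear}(a) gives $\|QJ^2\|\le\Gamma\Omega^{-2}$ on $L^2(0,m)$, with $\Gamma=Ce^{\lambda m/4}$, for the complementary projection of any subspace of $H_\pm$ containing $K_p$. Applied to all of $C_c^\infty(0,\infty)$, it also gives $P\to I$. Hence Lemma \ref{lem:gauss} is available in both spaces.

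Under $\G_+$, take $\zeta=u(0)$ and $V_n=K_p$. On the true probability space, the estimator $\E_{\G_+}[Y|\F_n]$ is a function of $z(0)$ and of independent noise. Averaging out the noise does not increase its mean-square error. By \eqref{eq:transfer} and duality, $(u(0),X)$ has a density in $L^{q/(q-1)}(\G_+)$, so \eqref{eq:gauss} gives \eqref{eq:upper}.

By \eqref{eq:transfer} and \eqref{eq:Zq}, the $L^2$ distance from $Y_m-Y_{m-1}$ to the functions of $z(0)$ is at most
\[
Ce^{\lambda m/8}\,e^{\lambda m/4}\,e^{-\lambda m}\sqrt m\,\Omega^{-3/2}\le Ce^{-\lambda m/2}\Omega^{-3/2}.
\]
Summing gives $|\sqrt L-\sqrt{L_m}|\le Ce^{-\lambda m/2}\Omega^{-3/2}$. Since $L_0=0$, \eqref{eq:tail} follows.

Under $\G_-$, take $\zeta=u_2$ and let $V_n$ be spanned by $K_p$ and the constant $1\in H_-$. Then $u(0)=u_2(0)-\sigma X(1)$ is $\F_n$-measurable, and so is $z(0)$. Let $\rho$ be the density from Lemma \ref{lem:girsanov}(b), and let $Q_-$ project onto $V_n^\perp$. Lemma \ref{lem:gauss}, applied to $\min(\rho,R)$, gives
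\[
L_m\ge\tfrac12\sigma^4\int_0^m\E_{\G_-}[\min(\rho,R)\,a_m(s)^2]\,\|Q_-r_s\|^2ds-o(\Omega^{-3}).
\]
By \eqref{eq:ramp}, we may let $R\to\infty$, which replaces the expectation by $w_m(s)$. Removing the constant from $V_n$ is a rank-one change. By \eqref{eq:hs}, it alters the integral by at most $\Gamma^2\Omega^{-4}\sup w_m$. Finally, $\nu_-\ge e^{-\eps t}$ gives \eqref{eq:lower}.
\end{proof}

For real $\phi\in C_c^\infty(0,\infty)$, applying \eqref{eq:hs} and \eqref{eq:ibp} to $e^{\eps t}\phi$ shows that
\begin{equation}
\label{eq:packets}
\Omega^3\int\phi^2d_\eps=\frac1{2\pi}\int_\R R_n(\xi)\,d\xi,\qquad
0\le R_n(\xi)=\xi^{-4}\dist(M_{\Omega\xi}\phi,K_{p+\eps})^2+o(1)
\end{equation}
for each $\xi\ne0$.

\subsection{Proof of Theorem \ref{thm:law}}
\label{app:law}

Let $W_m(t)=\int_t^\infty w_m$, and define $\mathcal E_m$ by \eqref{eq:law} with $W_m$ in place of $W$. By (R2), $\tau(\xi)\ge c_0|\xi|^{-1/2}$ near $0$. So dominated convergence gives $\mathcal E_m(\tau)\to\mathcal E(\tau)<\infty$. By \eqref{eq:tail}, it suffices to prove that $\Omega^3L_m\to\mathcal E_m(\tau)$ for fixed $m$.

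\emph{Lower bound.} Take $\phi\in C_c^\infty(0,m)$ with $\phi^2\le w_m$. By \eqref{eq:lower}, \eqref{eq:packets}, Lemma \ref{lem:linear}(b) and Fatou's lemma,
\[
\liminf\Omega^3L_m\ge e^{-2\eps m}\frac{\sigma^4}{4\pi}\int_\R\xi^{-4}\int_{(1+\eps/p_{\min})\tau(\xi)}^\infty\phi(t)^2\,dt\,d\xi .
\]
Let $\eps\downarrow0$ and $\phi^2\uparrow w_m$.

\emph{Upper bound.} We first claim that, in $H_+$, for almost every $\xi$ and all $\phi\in L^2(0,m)$,
\begin{equation}
\label{eq:symbol}
QM_{\Omega\xi}\phi-M_{\Omega\xi}(\one_{t>\tau(\xi)}\phi)\to0 .
\end{equation}
If $\phi$ has compact support in $[0,\tau(\xi))$, then $\|QM_{\Omega\xi}\phi\|\le C_\eps\dist(M_{\Omega\xi}e^{\eps t}\phi,K_{p-\eps})$. This tends to zero for small $\eps$, by Lemma \ref{lem:linear}(b). If $\phi$ is supported in $[\tau(\xi),m]$, then $\nu_+\ge1$ gives $\|QM_{\Omega\xi}\phi\|\ge\dist(M_{\Omega\xi}\phi,K_p)\to\|\phi\|$, so $PM_{\Omega\xi}\phi\to0$. Linearity and density give \eqref{eq:symbol}.

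Next we show that, for every real $\phi\in L^2(0,m)$,
\begin{equation}
\label{eq:limits}
\Omega^3\|QJ^2\phi\|_\HS^2\to\frac1{2\pi}\int_\R\xi^{-4}\int_{\tau(\xi)}^\infty\phi^2\,dt\,d\xi,\qquad
\Omega^3\|QJ^2\phi P\|_\HS^2\to0 .
\end{equation}
By \eqref{eq:ramp} and (R2), all these quadratic forms are at most $C\|\phi\|^2$. So we may take $\phi\in C_c^\infty(0,m)$.

For $\beta\in L^2((0,m)\times\R)$ and $g\in L^2(\R)$ with Fourier transform $\hat g$, put
\[
(\mathrm{Op}(\beta)g)(t)=\frac1{2\pi}\int_\R\beta(t,\omega/\Omega)\,e^{j\omega t}\hat g(\omega)\,d\omega,\qquad\text{so that}\quad\|\mathrm{Op}(\beta)\|_\HS^2=\frac\Omega{2\pi}\|\beta\|^2 .
\]
Choose $\beta(t,\xi)=-\xi^{-2}\one_{t>\tau(\xi)}\phi(t)$. By \eqref{eq:ibp} and \eqref{eq:symbol}, $\Omega^2QJ^2M_{\Omega\xi}\phi-M_{\Omega\xi}\beta(\cdot,\xi)\to0$ for almost every $\xi$. The norms of both terms are at most $C\min(1,\xi^{-2})$. Plancherel's theorem and dominated convergence give
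\[
\|\Omega^2QJ^2\phi-\mathrm{Op}(\beta)\|_\HS^2=o(\Omega),
\]
which proves the first limit in \eqref{eq:limits}.

For the second limit, we need $\|\mathrm{Op}(\beta)\one_{[0,m]}P\|_\HS^2=o(\Omega)$. By density, it is enough to treat real products $\beta=\phi_1(t)\chi(\xi)$, with $\phi_1$ supported in $[t_1,m]$ and $\chi$ vanishing outside $\{\tau\le t_1\}$, both bounded and of bounded support. Then $\mathrm{Op}(\beta)=\phi_1\chi_\Omega$, where $\chi_\Omega$ is the Fourier multiplier $\chi(\omega/\Omega)$. With $\check\chi$ the inverse Fourier transform of $\chi$,
\begin{align*}
\|\phi_1\chi_\Omega-\chi_\Omega\phi_1\|_\HS^2&=\Omega\int_\R|\check\chi(s)|^2\,\|\phi_1-\phi_1(\cdot+s/\Omega)\|_{L^2(\R)}^2\,ds=o(\Omega),\\
\|\chi_\Omega\phi_1P\|_\HS^2&=\frac\Omega{2\pi}\int_\R\chi(\xi)^2\|PM_{\Omega\xi}\phi_1\|^2d\xi=o(\Omega),
\end{align*}
the latter by \eqref{eq:symbol}. This proves \eqref{eq:limits}.

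Apply \eqref{eq:limits} pathwise to $\phi=a_m$ in \eqref{eq:upper}. Dominated convergence gives $\limsup\Omega^3L_m\le\mathcal E_m(\tau)$. \qed

\subsection{Proof of Theorem \ref{thm:opt}}
\label{app:opt}

\emph{Step 1: the construction.} The numbers \eqref{eq:poles} are closed under conjugation. Their group delay at $\omega$ is $\sum_kF(\xi_k)$, where $F(\xi)=2\sqrt N/(N+(\omega+N\xi)^2)$. This sum differs from $\frac N{2\pi}\int F\tau^*$ by at most the total variation of $F$, which is $4/\sqrt N$. The latter integral is the Poisson integral of $\tau^*$ at height $N^{-1/2}$ above $\omega/N$. So (R3) holds at scale $N$, with limit $\tau^*(\xi)$, at every continuity point $\xi\neq0$ of $\tau^*$.

By the proof of Corollary \ref{cor:banks}(b), the full bank is regular at scale $N$, with a profile at least $\tau^*$. Theorem \ref{thm:law} gives
\[
\limsup n^3L(p^{(n)})\le(1-\eta)^{-3}\mathcal E(\tau^*).
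\]

For almost every $\xi$, the point $\tau^*(\xi)$ is the unique minimizer of $\overline W(T)+\Lambda_0\xi^4T$ over $T\ge0$. The function $W(T)+\Lambda_0\xi^4T$ has the same minimum value and attains it. Hence $W(\tau^*(\xi))=\overline W(\tau^*(\xi))$. By Fubini's theorem,
\[
\mathcal E(\tau^*)=\frac{\sigma^4}{4\pi}\iint_{\overline w(t)\le\Lambda_0\xi^4}\frac{\overline w(t)}{\xi^4}\,d\xi\,dt=\frac{\sigma^4}{6\pi}\Lambda_0^{3/4}\int_0^\infty\overline w^{1/4}=\frac{\sigma^4\Lambda_0}6 .
\]

\emph{Step 2: an inequality for arbitrary banks.} Let $\Lambda>0$ be an even function of the form constant plus $C_c^\infty(\R)$. Its Poisson extension
\[
\tilde\Lambda(s)=\frac1\pi\int_\R\frac{\re s}{|s+j\xi|^2}\Lambda(\xi)\,d\xi
\]
extends to a bounded, uniformly continuous function on $\re s\ge0$. We claim that any banks $p^{(n)}$ of order $n$ satisfy
\begin{equation}
\label{eq:dual}
\liminf\Big(\frac2{\sigma^4}n^3L(p^{(n)})+\int\tilde\Lambda\,d\mu_n\Big)\ge\Theta(\Lambda):=\frac1{2\pi}\int_\R\int_0^\infty\min\Big(\frac{\overline w(t)}{\xi^4},\Lambda(\xi)\Big)dt\,d\xi .
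\end{equation}

Fix $\eta>0$, and let $p$ be the union of $p^{(n)}$ and $q^{(\lceil\eta n\rceil)}$. Then $L(p)\le L(p^{(n)})$, and Lemma \ref{lem:reduce} applies to $p$ with $\Omega=n$.

The space $K_p$ is invariant under $g\mapsto g(\cdot+\delta)$ for $\delta>0$, and $r_{s+\delta}(\cdot+\delta)=r_s$. It follows that $d_\eps$ is nondecreasing. Let $\overline w_m$ be obtained from $W_m$ as $\overline w$ is from $W$. Since $\int_t^\infty w_m\ge\int_t^\infty\overline w_m$ for all $t$, we get
\begin{equation}
\label{eq:level}
\int w_md_\eps\ge\int\overline w_md_\eps .
\end{equation}

Take finitely many $\phi_i\in C_c^\infty(0,m)$ with disjoint supports and $0\le\phi_i\le1$. Let $c_i$ be the infimum of $\overline w_m$ on the support of $\phi_i$. Let $\Pi$ project $L^2(\R)$ onto $K_{p+\eps}$, and let $\ell$ be the Fourier multiplier $\Lambda(\omega/n)^{1/2}$. The commutators $[\ell,\phi_i]$ have norm $O(1/n)$, and $\|\Pi\|_\HS^2=O(n)$. Therefore
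\[
\sum_i\frac1{2\pi}\int_\R\Lambda(\xi)\|\Pi M_{n\xi}\phi_i\|^2d\xi=\frac1n\sum_i\|\ell\phi_i\Pi\|_\HS^2\le\frac1n\|\ell\Pi\|_\HS^2+o(1).
\]
The squared gains of the orthonormal basis functions of $K_{p+\eps}$ sum to $\tau_{p+\eps}(\omega)$. So
\[
\frac1n\|\ell\Pi\|_\HS^2=\frac1n\sum_k\tilde\Lambda\Big(\frac{p_k+\eps}n\Big)\le\int\tilde\Lambda\,d\mu_n+\eta\sup\Lambda+o(1).
\]
Now $\dist(M_{n\xi}\phi_i,K_{p+\eps})^2+\|\Pi M_{n\xi}\phi_i\|^2=\|\phi_i\|^2$. Combining the last two displays with \eqref{eq:packets} and Fatou's lemma gives
\[
\liminf\Big(n^3\int\overline w_md_\eps+\int\tilde\Lambda\,d\mu_n\Big)+\eta\sup\Lambda\ge\sum_i\frac{\|\phi_i\|^2}{2\pi}\int_\R\min\Big(\frac{c_i}{\xi^4},\Lambda(\xi)\Big)d\xi .
\]
Let the $\phi_i$ approach the indicators of finer and finer partitions of $[0,m]$. The right side tends to $\Theta(\Lambda)$ with $\overline w_m$ in place of $\overline w$.

Insert \eqref{eq:level} and \eqref{eq:lower}, and let $\eps\to0$. Next let $m\to\infty$, using \eqref{eq:tail}. Here $W_m\to W$ uniformly, so the convex minorants converge uniformly, $\overline w_m\to\overline w$ almost everywhere, and Fatou's lemma applies. Finally let $\eta\to0$. This proves \eqref{eq:dual}.

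\emph{Step 3: the constant.} For the constant function $\Lambda_0$, direct integration gives
\[
\Theta(\Lambda_0)=\frac4{3\pi}\Lambda_0^{3/4}\int_0^\infty\overline w^{1/4}=\frac43\Lambda_0 .
\]
So \eqref{eq:dual} yields $\liminf n^3L(p^{(n)})\ge\sigma^4\Lambda_0/6$ for all banks of order $n$. With Step 1 and a diagonal argument in $\eta$, this proves (a) and (b).

\emph{Step 4: the limiting distribution.} Suppose that $n^3L(p^{(n)})\to\sigma^4\Lambda_0/6$. Take $\Lambda=\Lambda_0+\delta\chi$, with $\chi\in C_c^\infty(\R)$ even and $|\delta|$ small. Then \eqref{eq:dual} becomes
\[
\liminf\ \delta\!\int\tilde\chi\,d\mu_n\ge\Theta(\Lambda_0+\delta\chi)-\Theta(\Lambda_0)=\frac\delta{2\pi}\int_\R\chi\,\tau^*\,d\xi+o(\delta).
\]
The expansion follows from dominated convergence, because the set $\{(t,\xi):\overline w(t)=\Lambda_0\xi^4\}$ is null and the set $\{(t,\xi):\overline w(t)>\Lambda_0\xi^4/2\}$ has finite area. Using both signs of $\delta$, we obtain $\int\tilde\chi\,d\mu_n\to\frac1{2\pi}\int\chi\tau^*$.

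Let $\mu$ be a vague limit point of $\mu_n$ on $\re s\ge0$. Since $\tilde\chi$ vanishes at infinity, $\int\tilde\chi\,d\mu=\frac1{2\pi}\int\chi\tau^*$. Choose $\chi\ge0$, not identically zero, and supported outside the support of $\tau^*$. Then $\tilde\chi>0$ on $\re s>0$, so $\mu$ is carried by the imaginary axis. As $\mu$ is symmetric, the identity for general $\chi$ shows that it has density $\tau^*/2\pi$ there. This density has total mass one, so the convergence is weak. This proves (c). \qed

\end{document}
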